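\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Cor}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Theorem]{Definition}

\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{With Perturbed Code Lengths, MDL Converges\\ as Fast as Bayes on Every I.I.D.\ Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a countable model class, the total expected loss of the Bayes mixture is at most $\ln w^{-1}$, where $w$ is the prior weight of the true model. For two-part Minimum Description Length (MDL) it can be of order $w^{-1}$, even for coin flips. We prove that for i.i.d.\ data this exponential gap can always be closed by changing the code lengths. The lengths are stretched by a factor arbitrarily close to one and perturbed at random, once. With high probability the resulting fixed code has total Hellinger loss $O(1+\ln w^{-1})$ for all models simultaneously. The class and the sample space are arbitrary, and the constant depends on neither. For sources outside the class, the cumulative loss is at most a constant times the redundancy of the code. We deduce that every sequential predictor, including every Bayes mixture with a continuous prior, is matched by a single two-part code. For all i.i.d.\ densities and all sample sizes, the cumulative Hellinger loss of MDL is then $O(1+R)$, where $R$ is the redundancy of the predictor.
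\end{abstract}

\section{Introduction}

A learner with a weighted list of hypotheses can predict in two ways. The Bayes mixture consults all hypotheses and averages their predictions. The MDL estimator selects the one which gives the shortest joint description of itself and the data. Selection yields an explanation along with the prediction, and it replaces integration by optimization. How much accuracy must be given up for this?

We measure accuracy by the \emph{cumulative loss}, the sum over time of the squared distances between predicted and true distribution. Suppose the class is countable and the true model has weight $w$. Solomonoff \cite{Sol78} bounded the expected total loss of the mixture by $\ln w^{-1}$. For MDL, Poland and Hutter \cite{PH05} obtained a bound of order $w^{-1}$, which is exponential in the description length. Later bounds for heavier penalties and for approximate minimization are exponential as well \cite{Mil20,LMTY26}.

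In \cite{PH04}, Poland and Hutter asked for which classes MDL performs comparably to the mixture. They exhibited a Bernoulli class on which the loss is indeed of order $w^{-1}$. They also obtained a bound of order $\ln w^{-1}$ for Bernoulli classes in which simple parameters do not crowd around the true one. They interpreted this condition as the presence of a good code, and argued informally for an extension to i.i.d.\ data on finite alphabets. This leaves open which classes possess a good code at all.

A second line of work bounds the \emph{instantaneous} loss. If complexity is penalized by a factor greater than one, then the loss at time $n$ is at most a constant times the index of resolvability, which is a bound on the redundancy per symbol. This goes back to Barron and Cover \cite{BC91}; a finite sample form is \cite[Theorem 4.1]{Zha06}. Summing over time costs a factor $\ln n$, so no finite total loss results. Local entropy conditions yield sharper rates for particular families \cite{Zha06}, but they are again assumptions on the arrangement of the models.

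We show that no such assumption is needed.
\begin{enumerate}
\item Every countable i.i.d.\ class, with any prior, has a code for which the total expected loss of MDL is $O(1+\ln w^{-1})$ for all models at once. No model is added, and the code lengths need to grow only by a factor arbitrarily close to one, plus a constant.
\item For the same code and \emph{every} i.i.d.\ density, inside or outside the class, the expected loss up to time $n$ is at most a constant times the redundancy. The factor $\ln n$ disappears.
\item For every predictor there is one two-part code whose redundancy is at most $(1+\eps)R_n+O_\eps(1)$ and whose MDL estimator has cumulative loss $O_\eps(1+R_n)$. Here $R_n$ is the redundancy of the predictor, and the bounds hold for all densities and all $n$.
\end{enumerate}

The construction itself is familiar. It is ``follow the perturbed leader'' \cite{KV05,HP05} with Gumbel noise. Averaged over the noise, this is exponential weighting (see e.g.\ \cite{ALST14}); the same device underlies the functional representation of Li and El Gamal \cite{LEG18}. The difficulty is that MDL must commit to one code, which has to serve all possible sources. This requires exponential tails for the loss as a function of the noise. Our main tool is such a tail bound. Its proof reveals the noise model by model, in order of decreasing distance from the truth.

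Section \ref{secH} introduces the setup. Section \ref{secLB} records two limits on what any code can achieve. The tail bound is proved in Section \ref{secRP}, and the first two results follow in Section \ref{secUB}. Arbitrary predictors are the subject of Section \ref{secUC}. Section \ref{secDC} discusses the results and what remains open.

\section{Hellinger Distance}\label{secH}

Let $\X$ be a measurable space with a nonzero $\sigma$-finite measure $m$. A \emph{density} is a probability density with respect to $m$. For a density $\nu$ put $\nu(x_{1:n})=\prod_{t\le n}\nu(x_t)$. We write $\Pb_\mu$ and $\E_\mu$ for probability and expectation when $x_1,x_2,\ldots$ are i.i.d.\ with density $\mu$. The Kullback-Leibler divergence is denoted by $D$, and lengths are measured in nats. Our loss function is the squared Hellinger distance
\[
h^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2\,dm=2-2\int\sqrt{\mu\nu}\,dm .
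\]

A \emph{two-part code} consists of densities $(\nu_i)_{i\in I}$, where $I\subset\mathbb N$ and repetitions are allowed, and of lengths $L_i$ satisfying the Kraft inequality $\sum_ie^{-L_i}\le1$. Let
\[
\varrho(x_{1:n})=\max_{i\in I}\ e^{-L_i}\nu_i(x_{1:n}).
\]
The maximum is attained almost everywhere, since the sum of these terms is integrable. The \emph{MDL estimator} $\hat\nu_n$ is the maximizing density of smallest index. It serves as the prediction for $x_{n+1}$, which is called static MDL in \cite{PH04,PH05}. For any density $\mu$ define
\[
H_n(\mu)=\sum_{t=1}^nh^2(\mu,\hat\nu_t),\qquad
F_n(\mu)=\ln\frac{\mu(x_{1:n})}{\varrho(x_{1:n})}.
\]
So $H_n$ is the cumulative loss, $H_\infty$ is the total loss, and $\E_\mu F_n(\mu)$ is the \emph{redundancy} of the code. The Kraft inequality gives $\E_\mu e^{-F_n(\mu)}\le1$. By Jensen's inequality and the definition of $\varrho$,
\begin{equation}\label{eqRes}
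0\ \le\ \E_\mu F_n(\mu)\ \le\ \inf_i\big\{L_i+nD(\mu\|\nu_i)\big\}.
\end{equation}
The right side is $n$ times the index of resolvability.

We need two standard inequalities. The first shows that our upper bounds also hold for the square loss studied in \cite{PH04}.

\begin{Lemma}\label{lemH}
$(i)$ If $\mu,\nu$ are Bernoulli distributions with parameters $\vt,\tilde\vt$, then $(\vt-\tilde\vt)^2\le h^2(\mu,\nu)$.

$(ii)$ If $0<\eps\le1$ and $p=1+\eps$, then all densities $\mu,\nu$ satisfy
\[
\E_\mu\Big(\frac{\nu(x_1)}{\mu(x_1)}\Big)^{1/p}\le1-\frac\eps2\,h^2(\mu,\nu).
\]
\end{Lemma}

\begin{proof}
By Cauchy-Schwarz, $2|\vt-\tilde\vt|=\int|\mu-\nu|\le2h(\mu,\nu)$. For $(ii)$ let $\alpha=1/p\in[\frac12,1)$. The inequality between geometric and arithmetic means gives
\[
\nu^\alpha\mu^{1-\alpha}=(\sqrt{\mu\nu})^{2-2\alpha}\nu^{2\alpha-1}\le(2-2\alpha)\sqrt{\mu\nu}+(2\alpha-1)\nu .
\]
The right side integrates to $1-(1-\alpha)h^2(\mu,\nu)$, and $1-\alpha=\eps/p\ge\eps/2$.
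\end{proof}

\section{Lower Bounds}\label{secLB}

The example in \cite[Proposition 5]{PH04} consists of the parameters $\frac12$ and $\frac12+2^{-k-1}$ for $1\le k<2^N$, all with the same length. If $\frac12$ is true, the total expected square loss is at least $(2^N-5)/84$. Multiplying all lengths by a constant does not change this estimator, so a heavier penalty alone is no remedy.

Two simple observations delimit what a better code can achieve. First, the order $\ln w^{-1}$ cannot be beaten by any method.

\begin{Prop}\label{propKraft}
Let $\Theta\subset[\frac14,\frac34]$ be countable, let $(\tilde\vt_n)_{n\ge0}$ be any estimators of a Bernoulli parameter, and put $S(\vt)=\sum_{n\ge0}\E_\vt(\tilde\vt_n-\vt)^2$. Then $\sum_{\vt\in\Theta}\exp(-\frac83S(\vt))\le1$. So for any weights summing to one, some $\vt\in\Theta$ has $S(\vt)\ge\frac38\ln w_\vt^{-1}$.
\end{Prop}

\begin{proof}
We may assume that $\Theta$ is finite and that the estimates lie in $[\frac14,\frac34]$. On this interval $D(\vt\|\tilde\vt)\le\frac83(\vt-\tilde\vt)^2$, because the second derivative in $\vt$ is at most $\frac{16}3$. Let $q_n$ be the distribution on $\{0,1\}^n$ whose conditional probabilities are the estimates. By the chain rule, the divergence of the true law of $x_{1:n}$ from $q_n$ is at most $\frac83S(\vt)$.

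Let $A_\vt$ consist of the strings whose frequency of ones is closer to $\vt$ than to any other parameter. Then $\alpha_n=\Pb_\vt(A_\vt)\to1$, and the data processing inequality gives
\[
\tfrac83S(\vt)\ge\alpha_n\ln\frac{\alpha_n}{q_n(A_\vt)}+(1-\alpha_n)\ln(1-\alpha_n).
\]
Hence $\liminf_nq_n(A_\vt)\ge\exp(-\frac83S(\vt))$. The sets $A_\vt$ are disjoint.
\end{proof}

Second, the Hellinger loss of MDL cannot be replaced by its Kullback-Leibler loss. This fails already for a class of two elements, on which the uniform mixture has total Kullback-Leibler loss at most $\ln2$.

\begin{Prop}\label{propKL}
No two-part code of Bernoulli distributions has an MDL estimator with $\sum_{n\ge1}\E_\vt D(\vt\|\hat\vt_n)<\infty$ for both $\vt=0$ and $\vt=\frac12$.
\end{Prop}

\begin{proof}
Let $\vt_n$ be the estimate after $n$ zeros. Finiteness at $\frac12$ forces $0<\vt_n<1$, and finiteness at $0$ then forces $\prod_n(1-\vt_n)>0$. Since $\varrho(0^{n+1})\ge(1-\vt_n)\varrho(0^n)$, the values $\varrho(0^n)$ stay away from zero. So the selected models have bounded length, and by the Kraft inequality there are finitely many of them. Thus $\inf_n\vt_n>0$, which makes the product vanish.
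\end{proof}

\section{Randomly Perturbed Weights}\label{secRP}

Fix densities $(\nu_i)_{i\in I}$ and weights $w_i>0$ with $\sum_iw_i\le1$.

\begin{Def}\label{defCode}
Let $0<\eps\le1$ and $b>4$, and put $p=1+\eps$ and $\lambda=p^2$. Let $(Z_i)_{i\in I}$ be independent exponential variables of mean one, independent of the data. The \emph{perturbed lengths} are
\[
L_i=\lambda\ln u_i+2\ln\frac1\eps,\qquad\text{where}\quad u_i=\frac{b\,Z_i}{w_i}.
\]
\end{Def}

The symbols $\PP$ and $\EE$ refer to all randomness, including the perturbation. In $\Pb_\mu$ and $\E_\mu$ the perturbation is held fixed. Put $A_i=u_i^{-p}\,\one\{u_i\ge1\}$. Since the density of $u_i$ is at most $w_i/b$,
\begin{equation}\label{eqA}
\sum_i\EE A_i\le\frac1b\int_1^\infty y^{-p}\,dy=\frac1{b\eps}.
\end{equation}
In particular, on the event that all $u_i\ge1$, the sum $\sum_ie^{-L_i}$ is almost surely finite and the MDL estimator is defined.

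For fixed data, the estimator selects $i$ with probability proportional to $w_i\nu_i(x_{1:n})^{1/\lambda}$. A standard telescoping argument therefore bounds its loss on average over the perturbation. This is not enough for us. In a class of $2^N$ models, Markov's inequality and a union bound over the true model would bring back the factor $2^N$. We will instead bound an exponential moment, with the help of the following lemma. An exponential variable of rate zero is understood to be infinite.

\begin{Lemma}\label{lemRace}
Let $(J,\succ)$ be a countable totally ordered set, and let $(s_j)_{j\in J}$ be independent exponential variables with arbitrary rates $a_j\ge0$. For every $s\in(0,\infty)$,
\[
\sum_{j\in J}\EE\Big[\Big(\frac s{s_j}\Big)^p\,\one\{s_k\ge s\text{ for all }k\succeq j\}\Big]\le\frac1\eps .
\]
\end{Lemma}

\begin{proof}
Using $ye^{-y}\le1-e^{-y}$, we have
\[
\EE\big[(s/s_j)^p\one\{s_j\ge s\}\big]=\int_s^\infty(s/y)^pa_je^{-a_jy}\,dy\le\frac{a_js\,e^{-a_js}}\eps\le\frac{\PP(s_j<s)}\eps .
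\]
By independence, the $j$th term of the sum is at most $\eps^{-1}$ times the probability that $s_j<s$ while $s_k\ge s$ for all $k\succ j$. These events are disjoint.
\end{proof}

\begin{Prop}\label{propTail}
For each $o\in I$ there is a random variable $W_o\ge1$, depending only on $(u_i)_{i\ne o}$, such that $\EE W_o\le2$ and
\[
\E_{\nu_o}\exp\Big(\frac{\eps^2}{12}H_\infty(\nu_o)\Big)\le u_o^p\,W_o
\]
holds almost surely on the event that all $u_i\ge1$.
\end{Prop}

The idea is as follows. MDL may switch back and forth between very many models. But the loss of each model is constant in time, so the losses of the selected models lie under a descending staircase. We sum over all possible staircases. Each step leads to a model closer to the truth, whose perturbation has not yet been examined. Lemma \ref{lemRace} then shows that the choice of this model costs only a constant factor, however many candidates there are.

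\begin{proof}
Write $\mu=\nu_o$, $d_i=\frac12h^2(\mu,\nu_i)\in[0,1]$, and $\eta=\eps^2/5$. Order $J=\{i:d_i>0\}$ by letting $i\succ j$ if $d_i>d_j$, or if $d_i=d_j$ and $i>j$. Note that $o\notin J$. The data are drawn from $\mu$. Define the \emph{scores}
\[
s_i(t)=u_i\Big(\frac{\mu(x_{1:t})}{\nu_i(x_{1:t})}\Big)^{1/\lambda}\in(0,\infty].
\]
The index $I_t$ selected at time $t$ has the smallest score. In particular,
\begin{equation}\label{eqLeader}
s_{I_t}(t)\le s_o(t)=u_o .
\end{equation}
Let $U_1,U_2,\ldots$ be uniform on $[0,1]$, independent of each other and of everything else.

\medskip\noindent\emph{Step 1: Staircases and their values.}
For $j\in J$ and integers $0\le t<t'$ put
\[
B(j,t,t')=\one\{U_{t'}<\eta d_j\}\prod_{\tau=t+1}^{t'}\Big(\frac{\nu_j(x_\tau)}{\mu(x_\tau)}\Big)^{1/p}\,2^{\one\{U_\tau<\eta d_j\}} .
\]
For $i\succ j$ put
\[
A(i,j,t)=\Big(\frac{s_i(t)}{s_j(t)}\Big)^p\,\one\big\{s_k(t)\ge s_i(t)\text{ for all $k$ with }i\succ k\succeq j\big\},
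\]
with the convention $A(i,j,t)=0$ if $s_i(t)=\infty$. A \emph{staircase} of length $l\ge1$ consists of indices $i_1\succ\cdots\succ i_l$ in $J$ and times $0=t_0<t_1<\cdots<t_l$. Its \emph{value} is
\[
A_{i_1}B(i_1,0,t_1)\prod_{r=2}^lA(i_{r-1},i_r,t_{r-1})\,B(i_r,t_{r-1},t_r).
\]
Let $V_l$ be the sum of the values of all staircases of length $l$, and let $V=1+\sum_{l\ge1}V_l$. Define $W_o$ as the expectation of $V$ over the data and the $U_t$. Then $W_o\ge1$, and $W_o$ depends only on $(u_i)_{i\in J}$.

\medskip\noindent\emph{Step 2: The sum of the values is small.}
The factors of $B$ for different $\tau$ are independent. By Lemma \ref{lemH}$(ii)$,
\begin{equation}\label{eqB}
\sum_{t'>t}\EE B(j,t,t')\le2\eta d_j\sum_{k\ge0}\big[(1-\eps d_j)(1+\eta d_j)\big]^k\le\frac{2\eta}{\eps-\eta}\le\frac\eps2 .
\end{equation}
Together with (\ref{eqA}) this gives $\EE V_1\le\frac1{2b}\le\frac12$.

Now fix a staircase of length $l$ with last index $i$ and last time $t$. Condition on $x_{1:t}$, on $U_1,\ldots,U_t$, and on all $u_k$ with $k\succeq i$. This determines its value and the score $s_i(t)$. Under the conditioning, the scores $s_k(t)$ with $k\prec i$ are independent exponential variables. Lemma \ref{lemRace} shows that $\sum_{j\prec i}A(i,j,t)$ has conditional expectation at most $1/\eps$.

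The variables $B(j,t,t')$ involve only times after $t$. So they are independent of the conditioning and of all perturbations, jointly. By (\ref{eqB}), the conditional expectation of
\[
\sum_{j\prec i}\ \sum_{t'>t}A(i,j,t)\,B(j,t,t')
\]
is at most $\frac12$. Multiplying by the value and summing over all staircases of length $l$ gives $\EE V_{l+1}\le\frac12\EE V_l$. Hence $\EE W_o=\EE V\le2$.

\medskip\noindent\emph{Step 3: One staircase accounts for the loss.}
Assume that all $u_i\ge1$, and fix $n$. Call a time $t\in\{1,\ldots,n\}$ \emph{marked} if $U_t<\eta d_{I_t}$, and let $M$ be the number of marked times. We claim that
\begin{equation}\label{eqClaim}
2^M\le u_o^p\,V .
\end{equation}
This is clear if $M=0$. Otherwise start from $t_0=0$. As long as there are marked times after $t_{r-1}$, let $i_r$ be the $\succ$-largest index selected at one of them, and let $t_r$ be the last marked time at which $i_r$ is selected. This defines a staircase, and its final time $t_l$ is the last marked time.

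Each marked $\tau\in(t_{r-1},t_r]$ satisfies $U_\tau<\eta d_{I_\tau}\le\eta d_{i_r}$, and $t_r$ itself is marked. Let $M_r$ be the number of marked times in this interval. The score of $i_r$ is finite up to time $t_r$ by (\ref{eqLeader}). Since $\lambda/p=p$, we obtain
\[
B(i_r,t_{r-1},t_r)\ge2^{M_r}\Big(\frac{s_{i_r}(t_{r-1})}{s_{i_r}(t_r)}\Big)^p .
\]
The indicator in $A(i_{r-1},i_r,t_{r-1})$ equals one, because $i_{r-1}$ has the smallest score at time $t_{r-1}$. Moreover $A_{i_1}=s_{i_1}(0)^{-p}$. So the scores telescope, and the value of the staircase is at least $2^Ms_{i_l}(t_l)^{-p}$. With (\ref{eqLeader}) this proves (\ref{eqClaim}).

Finally we average over the $U_t$. Since $\ln(1+y)\ge\frac56y$ on $[0,\frac15]$, the average of $2^M$ is
\[
\prod_{t=1}^n(1+\eta d_{I_t})\ge\exp\Big(\frac{\eps^2}6\sum_{t=1}^nd_{I_t}\Big)=\exp\Big(\frac{\eps^2}{12}H_n(\mu)\Big).
\]
Take the expectation over the data in (\ref{eqClaim}) and let $n\to\infty$.
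\end{proof}

\section{Upper Bounds}\label{secUB}

We come to the main result. Its exceptional set of perturbations is the same for all sources and all sample sizes.

\begin{Theorem}\label{thMain}
Let $(\nu_i)_{i\in I}$ be any countable family of densities, with weights $w_i>0$ summing to at most one. With probability at least $1-4/b$, the perturbed lengths of Definition \ref{defCode} have all of the following properties.

$(i)$ They satisfy the Kraft inequality, and with $k_i=\ln(b/w_i)$,
\[
L_i\le(1+\eps)^2(k_i+\ln k_i)+2\ln\tfrac1\eps\qquad\text{for all }i\in I.
\]

$(ii)$ For all $i\in I$ we have $\E_{\nu_i}\exp\big(\frac{\eps^2}{12}H_\infty(\nu_i)\big)\le\exp\big(\frac{2L_i}{1+\eps}\big)$, and hence
\[
\sum_{n=1}^\infty\E_{\nu_i}h^2(\nu_i,\hat\nu_n)\le\frac{24}{\eps^2(1+\eps)}\,L_i .
\]

$(iii)$ For every density $\mu$ and every $n\ge1$,
\[
\E_\mu\big[H_n(\mu)+n\,h^2(\mu,\hat\nu_n)\big]\le\frac{96}{\eps^3}\,\E_\mu F_n(\mu)\le\frac{96}{\eps^3}\inf_i\big\{L_i+nD(\mu\|\nu_i)\big\}.
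\]
\end{Theorem}

\begin{proof}
Consider the three conditions
\[
u_i\ge1\text{ for all }i,\qquad Z_i\le k_i\text{ for all }i,\qquad\sum_iA_iW_i\le\frac1\eps .
\]
Each of the first two fails with probability at most $\sum_iw_i/b\le1/b$. Since $W_i$ is independent of $A_i$, Proposition \ref{propTail} and (\ref{eqA}) give $\EE\sum_iA_iW_i\le2/(b\eps)$. So the third fails with probability at most $2/b$. Fix a perturbation satisfying all three, outside the null sets of Proposition \ref{propTail}. Put $c=\eps^2/12$. As $1\le W_i\le u_i^p/\eps$, we have
\begin{equation}\label{eqGood}
\sum_iu_i^{-p}\le\frac1\eps\qquad\text{and}\qquad\E_{\nu_i}e^{cH_\infty(\nu_i)}\le\frac{u_i^{2p}}\eps\quad\text{for all }i .
\end{equation}

Now $\sum_ie^{-L_i}=\eps^2\sum_iu_i^{-\lambda}\le\eps$ and $\ln u_i=k_i+\ln Z_i\le k_i+\ln k_i$. This is $(i)$. Assertion $(ii)$ follows from $u_i^{2p}/\eps\le e^{2L_i/p}$ and Jensen's inequality.

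For $(iii)$ we transfer (\ref{eqGood}) from the models to $\mu$ by a change of measure. Put $\sigma=\eps/4$ and
\[
T_i=\exp\big(\sigma cH_n(\nu_i)+\sigma nh^2(\mu,\nu_i)\big)\Big(\frac{e^{-L_i}\nu_i(x_{1:n})}{\mu(x_{1:n})}\Big)^{1-\sigma}.
\]
As functions on $\X^n$,
\[
\mu^\sigma\nu_i^{1-\sigma}e^{\sigma cH_n(\nu_i)}=(\sqrt{\mu\nu_i})^{2\sigma}\,\big(\nu_ie^{cH_n(\nu_i)}\big)^\sigma\,\nu_i^{1-3\sigma}.
\]
The three exponents on the right sum to one, and the integral of $\sqrt{\mu\nu_i}$ over $\X^n$ is at most $\exp(-\frac n2h^2(\mu,\nu_i))$. H\"older's inequality and (\ref{eqGood}) yield
\[
\E_\mu T_i\le e^{-(1-\sigma)L_i}\big(u_i^{2p}/\eps\big)^\sigma=\eps^{2-3\sigma}u_i^{-p[(1-\sigma)p-2\sigma]}\le\eps\,u_i^{-p}.
\]
In the last step we used $(1-\sigma)p-2\sigma=1+\eps(1-\eps)/4\ge1$. Thus $\E_\mu\sum_iT_i\le1$.

Keep only the term whose index is selected at time $n$. By the triangle inequality for $h$,
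\[
H_n(\mu)+nh^2(\mu,\hat\nu_n)\le2H_n(\hat\nu_n)+3nh^2(\mu,\hat\nu_n).
\]
Since $3c/2\le1$ and $\sigma c/2=\eps^3/96$, it follows that
\begin{equation}\label{eqExp}
\E_\mu\exp\Big(\frac{\eps^3}{96}\big[H_n(\mu)+nh^2(\mu,\hat\nu_n)\big]-(1-\sigma)F_n(\mu)\Big)\le1 .
\end{equation}
If the redundancy is infinite there is nothing to prove. Otherwise apply Jensen's inequality and (\ref{eqRes}).
\end{proof}

Part $(iii)$ contains the usual resolvability bound on the instantaneous loss, and it bounds the whole cumulative loss by the same quantity. Part $(ii)$ and (\ref{eqExp}) also give exponential tail bounds over the data. Taking $\eps=1$ and $b=8$ and using Lemma \ref{lemH}$(i)$, we obtain the following statement in the setting of \cite{PH04}.

\begin{Cor}\label{corBer}
For every countable $\Theta\subset[0,1]$ and all positive weights with $\sum_\vt w_\vt\le1$, there are code lengths on $\Theta$ such that
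\[
\sum_{n=1}^\infty\E_\vt(\hat\vt_n-\vt)^2\le48\Big(\ln\frac8{w_\vt}+\ln\ln\frac8{w_\vt}\Big)\qquad\text{for all }\vt\in\Theta .
\]
\end{Cor}

By Proposition \ref{propKraft} the order is optimal. In the example of Section \ref{secLB} the loss drops from order $2^N$ to $O(N)$, for all $2^N$ parameters at once. We may also take all computable parameters, with weights $2^{-K(\vt)}$ given by prefix Kolmogorov complexity. The perturbed code then has total loss $O(1+K(\vt))$, with a constant independent of the universal machine.

Because the construction ignores the distances between models, it can be used when these are unknown. This is the situation in classification.

\begin{Cor}\label{corClass}
Let $\nu_i(y|z)$ be conditional distributions on a countable label set, and let the pairs $(z_t,y_t)$ be i.i.d. Let MDL use the perturbed lengths and the conditional likelihoods. For each input distribution $\kappa$, with probability at least $1-4/b$, the assertions of Theorem \ref{thMain} hold for all conditional distributions $\mu$, where $h^2$ and $D$ are averaged over $z\sim\kappa$.
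\end{Cor}

\begin{proof}
Let $m$ be the product of $\kappa$ and counting measure. The conditional distributions are densities with respect to $m$, and the estimator does not involve $\kappa$.
\end{proof}

Here the exceptional set of perturbations may depend on $\kappa$.

\section{The Universal Case}\label{secUC}

We now let MDL compete with an arbitrary universal code. A \emph{predictor} is a sequence of nonnegative measurable functions $q_n$ on $\X^n$ with $q_0=1$ and $\int q_n(x_{1:n})\,dm(x_n)\le q_{n-1}(x_{1:n-1})$. Bayes mixtures with arbitrary priors are examples. Put
\[
G_n(\mu)=\ln\frac{\mu(x_{1:n})}{q_n(x_{1:n})},\qquad R_n(\mu)=\E_\mu G_n(\mu).
\]
The redundancy $R_n(\mu)$ is the expected cumulative Kullback-Leibler loss of the predictor. It is the quantity that Solomonoff's argument bounds by $\ln w^{-1}$.

By Theorem \ref{thMain}$(iii)$, it suffices to find a countable class whose perturbed code has redundancy comparable to $R_n$. We use a greedy covering, following Ryabko \cite{Rya18}. He showed that on a finite alphabet, any predictor is matched on any class of processes by a countable mixture, up to an additive term $O(\ln n)$. Such a term would destroy a finite total loss. We avoid it by treating the sample sizes in decreasing order and passing to a weak limit.

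\begin{Lemma}\label{lemCover}
Let $q$ be a predictor, $\lambda>1$, $r\ge1$ an integer, and $N=\lceil2r^2e^r\rceil$. There are densities $\nu_1,\ldots,\nu_N$ such that for every density $\mu$ and all $n\ge1$,
\[
\Pb_\mu\Big(G_n(\mu)\le r\ \text{ and }\ \sum_{i=1}^N\Big(\frac{\nu_i(x_{1:n})}{\mu(x_{1:n})}\Big)^{1/\lambda}<\frac14\Big)\le\frac2{r^2}.
\]
\end{Lemma}

\begin{proof}
First fix a horizon $T$. We build a list of densities, starting with the empty list. Let $\Sigma(x_{1:n})$ be the sum of $\nu(x_{1:n})$ over the current list, and let
\[
\Phi_n=\int_{\X^n}\min\{\Sigma,\ e^rq_n\}\le e^r .
\]
Integrating out $x_n$ shows that $\Phi_n\le\Phi_{n-1}$. Go through $n=T,T-1,\ldots,1$. At stage $n$, as long as some density $\mu$ satisfies
\begin{equation}\label{eqGreedy}
\Pb_\mu\big(G_n(\mu)\le r\text{ and }\Sigma(x_{1:n})<\tfrac12\mu(x_{1:n})\big)>r^{-2},
\end{equation}
append it to the list. On the event in (\ref{eqGreedy}), this raises the integrand of $\Phi_n$ from less than $\mu/2$ to at least $\mu$. So $\Phi_n$ grows by more than $r^{-2}/2$. Passing to the next stage does not decrease the potential, so fewer than $2r^2e^r$ densities are appended in total.

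Pad the list to $\nu_{1,T},\ldots,\nu_{N,T}$. Since $\Sigma$ only grows, (\ref{eqGreedy}) now fails for all $\mu$ and all $n\le T$. Put $g_T=\sum_i\nu_{i,T}(x_{1:n})^{1/\lambda}$, so that $g_T\ge\Sigma^{1/\lambda}$. Then
\begin{equation}\label{eqFinite}
\Pb_\mu\big(G_n(\mu)\le r\text{ and }g_T<\tfrac12\mu(x_{1:n})^{1/\lambda}\big)\le r^{-2}\qquad(n\le T).
\end{equation}

The functions $\nu_{i,T}^{1/\lambda}$ are unit vectors in the reflexive space $L^\lambda(m)$. Along a subsequence $T\to\infty$, they converge weakly for each $i$ to some $f_i\ge0$ with $\int f_i^\lambda\le1$. Choose densities $\nu_i\ge f_i^\lambda$. For fixed $n$, the $n$-fold products converge weakly in $L^\lambda(m^n)$. Indeed, they are bounded, and their integrals converge on all rectangles with sides of finite measure. The indicators of these rectangles span a dense subspace of the dual. Hence $g_T$ converges weakly to a function $g\le\sum_i\nu_i(x_{1:n})^{1/\lambda}$.

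Let $\Omega\subset\{x_{1:n}:\mu(x_{1:n})>0\}$ be the event in the assertion. The function $\one_\Omega\,\mu^{1-1/\lambda}$ belongs to the dual space. By (\ref{eqFinite}),
\[
\tfrac12\big(\Pb_\mu(\Omega)-r^{-2}\big)\le\lim_T\int_\Omega g_T\,\mu^{1-1/\lambda}=\int_\Omega g\,\mu^{1-1/\lambda}\le\tfrac14\Pb_\mu(\Omega).
\]
Therefore $\Pb_\mu(\Omega)\le2r^{-2}$.
\end{proof}

The lemma controls a sum over models, whereas MDL takes a maximum. We next show that after perturbation the maximum is nearly as large as the sum, at all times simultaneously.

\begin{Lemma}\label{lemMax}
Let $1<\lambda\le4$ and $a>0$, let $\nu_1,\ldots,\nu_N$ be densities, and let $Z_1,\ldots,Z_N$ be as in Definition \ref{defCode}. Call $x_{1:n}$ \emph{bad} if
\[
\max_i\frac{\nu_i(x_{1:n})^{1/\lambda}}{Z_i}<\frac1a\sum_i\nu_i(x_{1:n})^{1/\lambda}.
\]
Let $\beta$, a function of the $Z_i$, be the probability under $\xi=\frac1N\sum_i\Pb_{\nu_i}$ that the sequence has a bad prefix. Then $\EE\beta\le(4N)^8e^{-a/3}$.
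\end{Lemma}

\begin{proof}
The posterior $\pi_i(n)=\nu_i(x_{1:n})/\sum_k\nu_k(x_{1:n})$ is a $\xi$-martingale with values in the simplex. Let $\tau_0=0$, and let $\tau_{j+1}$ be the first $n>\tau_j$ with $\|\pi(n)-\pi(\tau_j)\|_2\ge(2N)^{-\lambda}$. Martingale increments between stopping times are orthogonal, and $\|\pi\|_2\le1$. So the expected number of finite $\tau_j$ is at most $1+(2N)^{2\lambda}\le(4N)^8$.

Fix the sequence and a finite $\tau_j$, and put $y_i=\max\{\pi_i(\tau_j)^{1/\lambda}-\frac1{2N},0\}$. Then $y=\sum_iy_i\ge\frac12$. Recall that $|s^{1/\lambda}-t^{1/\lambda}|\le|s-t|^{1/\lambda}$. For $\tau_j\le n<\tau_{j+1}$ this gives
\[
y_i\le\pi_i(n)^{1/\lambda}\le y_i+\tfrac1N,\qquad\text{hence}\qquad\sum_i\pi_i(n)^{1/\lambda}\le3y .
\]
If one of these prefixes is bad, then $Z_i>ay_i/(3y)$ for all $i$. This has probability $e^{-a/3}$. Sum over $j$ and integrate over the sequence.
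\end{proof}

\begin{Theorem}\label{thUniv}
For every predictor $q$ and every $0<\eps\le1$ there is a two-part code such that for all densities $\mu$ and all $n\ge1$,
\[
\E_\mu F_n(\mu)\le(1+\eps)^2\Big[R_n(\mu)+5\ln\big(R_n(\mu)+7\big)+18\Big]+2\ln\frac1\eps
\]
and
\[
\sum_{t=1}^n\E_\mu h^2(\mu,\hat\nu_t)+n\,\E_\mu h^2(\mu,\hat\nu_n)\le C_\eps\big(1+R_n(\mu)\big).
\]
The constant $C_\eps$ depends only on $\eps$.
\end{Theorem}

\begin{proof}
Let $\lambda=(1+\eps)^2$. For each $r\ge1$ take the list of Lemma \ref{lemCover}. It has $N_r\le3r^2e^r$ members, and we give each the weight $1/(2r^2N_r)$. The weights of all lists sum to $\pi^2/12<1$. Perturb the disjoint union of the lists, with $b=8$.

Apply Lemma \ref{lemMax} to the $r$th list with $a=150r$, and call the resulting probability $\beta_r$. From $\ln r\le r-1$ we get $8r^4(4N_r)^{13}\le e^{43r+5}\le e^{50r}$. By Markov's inequality, the bound
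\begin{equation}\label{eqBeta}
\beta_r\le r^{-2}(4N_r)^{-5}
\end{equation}
fails with probability at most $1/(8r^2)$. These probabilities sum to less than $\frac14$. We can therefore fix a perturbation for which Theorem \ref{thMain} holds and (\ref{eqBeta}) holds for all $r$.

Fix $\mu$, $n$ and $r$. Call $x_{1:n}$ \emph{covered} if the sum in Lemma \ref{lemCover} is at least $\frac14$ for the $r$th list. In that case some member has $\nu_i(x_{1:n})\ge(4N_r)^{-4}\mu(x_{1:n})$. So the uniform mixture of the list has density at least $(4N_r)^{-5}\mu(x_{1:n})$ there. By (\ref{eqBeta}), the $\Pb_\mu$-probability of being both covered and bad is at most $r^{-2}$.

If $x_{1:n}$ is covered and not bad, then some member satisfies
\[
Z_i\big(\mu(x_{1:n})/\nu_i(x_{1:n})\big)^{1/\lambda}\le600r .
\]
Since $u_i=16r^2N_rZ_i$, this implies
\[
F_n(\mu)\le\lambda\ln(9600\,r^3N_r)+2\ln\tfrac1\eps\le\varphi(r):=\lambda(r+5\ln r+11)+2\ln\tfrac1\eps .
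\]
Together with Lemma \ref{lemCover} we obtain
\[
\Pb_\mu\big(F_n(\mu)>\varphi(r)\big)\le\Pb_\mu\big(G_n(\mu)>r\big)+3r^{-2}.
\]

Assume $R_n(\mu)<\infty$, and let $Y$ be the least integer $r\ge1$ with $F_n(\mu)\le\varphi(r)$. The negative part of $G_n(\mu)$ has expectation at most $\E_\mu e^{-G_n(\mu)}\le1$. Summing the last display over $r$ gives
\[
\E_\mu Y\le1+\big(R_n(\mu)+1\big)+\pi^2/2\le R_n(\mu)+7 .
\]
As $\varphi$ is increasing and concave, $\E_\mu F_n(\mu)\le\E_\mu\varphi(Y)\le\varphi(R_n(\mu)+7)$. This is the first assertion. The second follows from Theorem \ref{thMain}$(iii)$.
\end{proof}

So every redundancy bound for a predictor of i.i.d.\ data, parametric or not, carries over to the redundancy and the loss of some MDL estimator with a fixed code. The models of this code need not belong to the class for which the predictor was designed.

For densities bounded above and below, the same loss can be used on both sides. MDL estimators then form a complete class, up to constants.

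\begin{Cor}\label{corComplete}
Let $m$ be a probability measure and $\Gamma\ge1$. For every sequence of density estimators $\tilde\nu_t$ based on $x_{1:t}$, there is a two-part code such that
\[
\sum_{t=1}^n\E_\mu h^2(\mu,\hat\nu_t)\le C\,\Gamma^2\Big(1+\sum_{t=1}^n\E_\mu h^2(\mu,\tilde\nu_t)\Big)
\]
for all $n$ and all densities with $1/\Gamma\le\mu\le\Gamma$. The constant $C$ is absolute.
\end{Cor}

\begin{proof}
Put $\tilde\nu_0=1$, and let $g_t$ be $\max\{\tilde\nu_t,1/\Gamma\}$ divided by its integral, which lies in $[1,2]$. Taking the maximum moves $\sqrt{\tilde\nu_t}$ pointwise towards $\sqrt\mu$. Normalizing projects the square root onto the unit ball of $L^2(m)$. Hence $h(\mu,g_t)\le h(\mu,\tilde\nu_t)$. Since $\mu/g_t\le2\Gamma^2$,
\[
D(\mu\|g_t)\le\int\frac{(\mu-g_t)^2}{g_t}\le(1+\sqrt2\,\Gamma)^2h^2(\mu,g_t)\le6\Gamma^2h^2(\mu,\tilde\nu_t).
\]
Apply Theorem \ref{thUniv} with $\eps=1$ to $q_n=\prod_{t=1}^ng_{t-1}(x_t)$. Its redundancy is $\sum_{t<n}\E_\mu D(\mu\|g_t)$.
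\end{proof}

\section{Discussion and Conclusions}\label{secDC}

For i.i.d.\ data, the exponential slowdown of MDL is caused by particular code lengths and is never forced by the model class. Every countable class has a good code close to any given prior, and a random perturbation finds one with high probability (Theorem \ref{thMain}). For such a code the mismatch between instantaneous and cumulative bounds observed in \cite{PH04} disappears, since the redundancy controls both. Moreover, selecting a single model achieves the guarantee that any predictor derives from its redundancy, up to a constant factor and an additive constant (Theorem \ref{thUniv}).

The proof uses very little geometry. The analysis in \cite{PH04} rests on nested intervals around the true parameter and on estimates for the binomial distribution. We need only that the models are ordered by their distance from the truth, and that this order does not change with time. This is why no dimension enters the bounds. It is also the step that does not carry over to general dependent sources, where different models may be far from the truth at different times.

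The results have limitations. The constants are large, and we have not optimized them. The code of Theorem \ref{thMain} is easy to sample, but the class in Theorem \ref{thUniv} is obtained non-constructively. The theorems concern the perturbed lengths, and they give no bound for MDL with a prescribed code such as unmodified Kolmogorov complexity.

We end with two questions. The first is whether the factor $(1+\eps)^2$ in Theorem \ref{thMain}$(i)$ can be replaced by $1+o(1)$ for long descriptions while the loss stays linear. The second is whether Corollary \ref{corComplete} holds without bounds on the densities. Proposition \ref{propKL} excludes the corresponding statement for the Kullback-Leibler loss. For the Hellinger loss, a positive answer would mean that a fixed two-part code can be as robust against outliers as any estimator.

\end{document}
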